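\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\mem}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Taking Turns: A Short Convergence Proof for\\
Cyclic Local Top-$k$ Gradient Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ScaleCom (Chen et al., 2020) makes sparsified training compatible with
all-reduce by letting the workers take turns choosing one shared set of
coordinates. Its main theorem gives the nonconvex rate of SGD, with linear
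speedup in the number $n$ of workers. The original proof derives a
contraction of the averaged error-feedback gradient from an assumed
similarity between workers, and then solves a recursion that restricts the
low-pass filter. We give a short proof that needs neither step. A worker's
own memory is damped whenever that worker leads, which happens once every $n$
iterations, and it is never amplified in between. One linear inequality
therefore bounds the memory, and the usual descent estimate finishes the
proof. The argument attains the stated leading constants, needs no similarity
assumption, and covers every discounting factor $0<\beta\le1$. Under the
original contraction hypothesis, one more line makes the remainder
dimension-free.
\end{abstract}

\section{Introduction}

Data-parallel training of large models is often limited by the cost of
exchanging gradients. Sparsification with error feedback lowers this cost:
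each worker sends a few coordinates and stores the rest in a local memory
\cite{seide,stich}. If the workers choose different coordinates, however, the
sum of their messages is no longer sparse. ScaleCom \cite{scalecom} avoids
this with the cyclic local top-$k$ (CLT-$k$) compressor, in which a rotating
leader chooses the coordinates for everyone. It also passes the memory through
a low-pass filter with discounting factor $\beta$.

The main theorem of Chen et al.\ \cite[Theorem 1]{scalecom} concerns an
$L$-smooth objective $f$ with bounded gradients and infimum $f^\star$, and $n$
workers whose gradient noise has variance at most $\sigma^2$. For a learning
rate $\alpha$ of order $\sqrt n/(\sigma\sqrt T)$, it states that
\begin{equation}\label{eq:target}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bth^t)\|^2
\le\frac{(f(\bth^1)-f^\star)\sigma}{2\sqrt{nT}}
+\frac{2L\sigma}{\sqrt{nT}}+\mathcal O\!\left(\frac1T\right),
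\end{equation}
provided that
\begin{equation}\label{eq:window}
|2\beta-1|<\sqrt{(1-\gamma)/(1+\gamma)}.
\end{equation}
Here $\gamma\in[0,1)$ is a contraction coefficient of CLT-$k$ on the
\emph{average} of the workers' error-feedback gradients.

Two steps account for most of the original proof.
(a) \textbf{Contraction of the average}: the leader's coordinates need not be
good for the average, so $\gamma<1$ is obtained from an overlap assumption and
a counting lemma.
(b) \textbf{Filtered memory}: the memory recursion is squared using two Young
inequalities, its parameters are tuned by solving a quadratic inequality in
$\beta$, and a geometric series is summed.
In this paper we follow each worker separately over a full cycle. This removes
step (a). Step (b) becomes a single linear inequality, from which $\beta$
cancels. Table~\ref{tab:compare} compares the arguments.

\begin{table}[h]
\centering\small
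\caption{Comparing proofs that error-feedback memory stays bounded}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Analysis & contraction used & memory estimate & filter\\
\midrule
EF-SGD \cite{karimireddy} & at every step
  & Young inequality, geometric series & none\\
Recent work \cite{bai,bystrov} & at every step
  & unsquared recursion, iterated & none\\
ScaleCom \cite{scalecom} & of the average, at every step
  & two Young inequalities, geometric series & \eqref{eq:window}\\
\textbf{This paper} & \textbf{of the leader only}
  & \textbf{one linear inequality} & $0<\beta\le1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Challenges and Related Works}

\textbf{Convergence of error feedback:}
The standard proof compares the iterates with a virtual sequence that takes
uncompressed steps, and then bounds the memory. It originates in perturbed
iterate analysis \cite{mania} and was developed for compression in
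\cite{stich,karimireddy}. Our descent estimate is that of Karimireddy et al.\
\cite{karimireddy}, applied to the virtual sequence of \cite{scalecom} with
more care for constants, and we claim no novelty for it. Stich and Karimireddy
\cite{framework} bound the memory in a sum over time, as we do. The shortest
memory bounds we know avoid squaring and iterate the triangle inequality
\cite{bai,bystrov}. These analyses of compression all use a compressor that
contracts its input at every step. To apply them to CLT-$k$, one still needs
step (a). Tang et al.\ \cite{tang} study a scheme with a low-pass filter, but
take a bound on the compression error as an assumption.

\textbf{Shared coordinates and all-reduce:}
Contraction of the average is not automatic. For the two vectors $(1,0.1)$ and
$(-1,0.1)$ and $k=1$, either leader chooses the first coordinate, where the
average vanishes. This example is from \cite{arc}, which restores contraction
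by changing the compressor. Tyagi and Swany \cite{tyagi} use the same rotating
leader as ScaleCom and describe its effect informally as an added staleness of
$n$ steps. Lemma~\ref{lem:memory} can be read as a precise form of that
intuition.

\textbf{Small-gain arguments:}
Bounding the norm of a whole sequence by a fraction of itself plus an input
term is classical in control \cite{zames}. Nedi\'c, Olshevsky and Shi
\cite{nedic} use this device in distributed optimization, with consensus steps
that contract only over a window of iterations. We apply it to the window
formed by one cycle of leaders. We know of no earlier convergence proof for
CLT-$k$ that uses the rotation in this way.

\subsection{Contributions}

\begin{enumerate}
\item We bound each worker's memory directly from the rotation of the leader
(Lemma~\ref{lem:memory}). The proof needs no Hamming distance, correlation
estimate, auxiliary parameter or geometric series.
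\item We deduce \eqref{eq:target} with its stated constants and an explicit
remainder, for all $T\ge1$ and $0<\beta\le1$ (Theorem~\ref{thm:main}). The
complete proof is in Appendices \ref{app:prelim}--\ref{app:thm} and cites no
result on compression.
\end{enumerate}

\section{Gradient Sparsification with a Cyclic Leader}

The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^p$, and
$1\le k\le p$. At iteration $t$, worker $i$ holds a memory $\mem_i^t$,
computes a stochastic gradient $\bh_i^t$ at the shared point $\bth^t$, and
forms the error-feedback gradient $\bx_i^t=\mem_i^t+\bh_i^t$. A symbol without
its worker index denotes the average over workers, as in
$\mem^t=\frac1n\sum_i\mem_i^t$.

\paragraph{CLT-$k$ Compressor:}
The leader at iteration $t$ is the worker $\ell\equiv t\pmod n$. Let $P^t$ be
the projection onto the $k$ coordinates where $\bx_\ell^t$ is largest in
magnitude. Ties may be broken by any fixed rule, or all kept. Every worker $i$
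sends $\bg_i^t=P^t\bx_i^t$.

\paragraph{Low-Pass Filter:}
The memory update has two equivalent forms,
\begin{equation}\label{eq:filter}
\mem_i^{t+1}=(1-\beta)\mem_i^t+\beta(\bx_i^t-\bg_i^t)
=\mem_i^t+\beta(\bh_i^t-\bg_i^t).
\end{equation}
We use the first to bound the memory and the second in the descent estimate.

\begin{algorithm}[H]
\caption{ScaleCom \cite{scalecom}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bth^1\in\mathbb R^p$, $\alpha>0$, $0<\beta\le1$;
set $\mem_i^1=0$ for all $i$
\For{$t=1,\dots,T$}
\State Each worker $i$ computes $\bh_i^t$ and $\bx_i^t=\mem_i^t+\bh_i^t$
\State The leader announces $P^t$
\State Each worker $i$ sends $\bg_i^t=P^t\bx_i^t$ and applies
\eqref{eq:filter}
\State $\bth^{t+1}=\bth^t-\alpha\bg^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of ScaleCom}

\paragraph{Contraction Property:}
Deleting coordinates cannot lengthen a vector, and the $p-k$ smallest
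coordinates carry at most a fraction $1-k/p$ of its squared length. Hence,
with $\rho=\sqrt{1-k/p}<1$,
\begin{equation}\label{eq:leader}
\|\bx_i^t-\bg_i^t\|\le
\begin{cases}
\rho\,\|\bx_i^t\| & \text{if worker $i$ leads at iteration $t$},\\
\|\bx_i^t\| & \text{otherwise}.
\end{cases}
\end{equation}
This is all that we need to know about the compressor. The analysis in
\cite{scalecom} rests instead on the property that, for some $0\le\gamma<1$
and all $t$,
\begin{equation}\label{eq:C}
\E\|\bx^t-\bg^t\|^2\le\gamma\,\E\|\bx^t\|^2.\tag{C}
\end{equation}
Below, \eqref{eq:C} is optional and affects only the constant in the
$\mathcal O(1/T)$ term. We measure a random sequence $\bz=(\bz^t)$ by its root
mean square,
\[
\|\bz\|_T=\Big(\frac1T\sum_{t=1}^T\E\|\bz^t\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:memory}
Let $0<\beta\le1$ and let the $\bh_i^t$ be any square-integrable random
vectors. Then every worker $i$ satisfies
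\[
\|\mem_i\|_T\le\frac{n}{1-\rho}\,\|\bh_i\|_T.
\]
If \eqref{eq:C} holds, then also
$\|\mem\|_T\le\frac{\sqrt\gamma}{1-\sqrt\gamma}\,\|\bh\|_T$.
\end{lemma}

\paragraph{Convergence Analysis:}
The assumptions are those of \cite{scalecom}.

\smallskip\noindent
\textbf{A.1} The gradient $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le G$
everywhere, and $f^\star=\inf f>-\infty$.

\smallskip\noindent
\textbf{A.2} Given all samples drawn before iteration $t$, the vectors
$\bh_1^t,\dots,\bh_n^t$ are independent, and each has mean $\nabla f(\bth^t)$
and mean squared deviation at most $\sigma^2$, where $\sigma>0$.

\smallskip\noindent
In \cite{scalecom} the bound $G$ is imposed on every $\nabla f_i$, which
implies ours. Independent sampling is implicit there, where it gives the
variance bound $\sigma^2/n$ for $\bh^t$.

\begin{theorem}\label{thm:main}
Assume A.1--A.2, and let $0<\beta\le1$, $\alpha>0$ and $T\ge1$. Put
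\[
\Delta=f(\bth^1)-f^\star,\qquad
R=\frac{n(G+\sigma)}{1-\rho},\qquad
K=\frac R\beta+\frac G2.
\]
The iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:general}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bth^t)\|^2
\le\frac43\left(\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{2n}
+\alpha^2L^2K^2\right).
\end{equation}
In particular, for $\alpha=3\sqrt n/(\sigma\sqrt T)$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bth^t)\|^2
\le\frac{4\Delta\sigma}{9\sqrt{nT}}+\frac{2L\sigma}{\sqrt{nT}}
+\frac{12\,nL^2K^2}{\sigma^2T}.
\end{equation}
If \eqref{eq:C} holds, both bounds also hold with
$R=\frac{\sqrt\gamma}{1-\sqrt\gamma}\,(G+\sigma/\sqrt n)$.
\end{theorem}

\begin{remark}
Since $4/9<1/2$ and \eqref{eq:window} implies $0<\beta<1$, the bound
\eqref{eq:rate} contains Theorem 1 of \cite{scalecom}. Under \eqref{eq:C},
which is the setting of that theorem, the remainder depends on $p$ and $k$
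only through $\gamma$ and grows at most linearly in $n$. Without \eqref{eq:C}
the leading terms are unchanged, but the remainder is larger. As
$1/(1-\rho)\le2p/k$, it is $\mathcal O\big(n^3(p/k)^2/(\beta^2T)\big)$ for
fixed $L$, $G$ and $\sigma$.
\end{remark}

\paragraph{Discussion:}
The following comments relate the two theorems. None is used in the proof.

\smallskip\noindent
\textbf{The overlap model:}
In \cite{scalecom}, the leader is assumed to select at least $k-d_0>0$ of the
top $k$ coordinates of $\bx^t$, and the expectation treats all overlaps of a
given size as equally likely. Given $\bx^t$, each of these coordinates is then
kept with probability at least $1-d_0/k$. If $\gamma_0$ is the contraction
coefficient of exact top-$k$, it follows that
$\E\|\bg^t\|^2\ge(1-d_0/k)(1-\gamma_0)\,\E\|\bx^t\|^2$. By Pythagoras,
\eqref{eq:C} holds with $\gamma=d_0/k+(1-d_0/k)\gamma_0$. So the last
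assertion of Theorem~\ref{thm:main} applies with the same $\gamma$ as in
\cite{scalecom}.

\smallskip\noindent
\textbf{The discounting factor:}
The experiments in \cite{scalecom} use $\beta=1$ and $\beta=0.1$. Condition
\eqref{eq:window} excludes the first value, and admits the second only when
$\gamma<9/41$. Theorem~\ref{thm:main} allows both.

\smallskip\noindent
\textbf{The learning rate:}
The statement in \cite{scalecom} fixes $\alpha=c\sqrt n/(\sigma\sqrt T)$ only
up to the constant $c$. Its proof takes $c=1$, but writes $\Delta/2$ in place
of $2\Delta$ when telescoping. We take $c=3$ because no absolute constant
$c<2$ can give \eqref{eq:target}. To see this, let $p=k=1$ and
$f(\theta)=\sqrt{1+\theta^2}$, with exact gradients. Then $L=G=1$, $\gamma=0$,
the memories vanish, and $\theta^{t+1}=(1-\alpha/f(\theta^t))\theta^t$. Once
$\alpha\le1$, we have
$|\theta^{T+1}|\le|\theta^1|e^{-\alpha T/f(\theta^1)}$, which tends to $0$ as
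$T\to\infty$. Convexity gives
$f(\theta^t)-f(\theta^{t+1})\le\alpha f'(\theta^t)^2$. The left side of
\eqref{eq:target} is therefore at least $(\Delta-o(1))\sigma/(c\sqrt{nT})$,
which violates \eqref{eq:target} whenever $(1/c-1/2)\Delta>2$.

\section{Conclusion}

The rotation of the leader is enough to make ScaleCom converge at the rate of
SGD. It bounds every local memory for every discounting factor in $(0,1]$,
and the standard descent estimate then gives linear speedup. Similarity
between the workers' memories enters the bound only through its lower-order
term.

\appendix

\section{Preliminaries}\label{app:prelim}

The quantity $\|\cdot\|_T$ is an $L^2$ norm over time and randomness, so it
obeys the triangle and Cauchy--Schwarz inequalities. We set all vector
sequences to zero for $t\le0$. Delaying a sequence then cannot increase its
norm. Each $\mem_i^t$ is square-integrable, because \eqref{eq:filter} builds
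it from finitely many $\bh_i^s$ by linear combinations and coordinate
projections.

\section{Proof of Lemma~\ref{lem:memory} on Local Memory}\label{app:lemma}

\begin{proof}
Fix a worker $i$. By \eqref{eq:filter} and \eqref{eq:leader},
\[
\|\mem_i^{t+1}\|\le q_t\|\mem_i^t\|+\beta\|\bh_i^t\|,
\qquad
q_t=\begin{cases}
1-\beta(1-\rho) & \text{if } t\equiv i \pmod n,\\
1 & \text{otherwise}.
\end{cases}
\]
This also holds for $t\le0$, where the left side is zero. Any $n$ consecutive
iterations contain one turn of worker $i$, so
\[
\|\mem_i^t\|\le\big(1-\beta(1-\rho)\big)\|\mem_i^{t-n}\|
+\beta\sum_{j=1}^n\|\bh_i^{t-j}\|.
\]
Taking $\|\cdot\|_T$ gives
\[
\|\mem_i\|_T\le\big(1-\beta(1-\rho)\big)\|\mem_i\|_T+\beta n\|\bh_i\|_T,
\]
which rearranges to the first claim. Under \eqref{eq:C}, averaging
\eqref{eq:filter} over the workers and taking $\|\cdot\|_T$ gives
$\|\mem\|_T\le(1-\beta)\|\mem\|_T+\beta\sqrt\gamma\,(\|\mem\|_T+\|\bh\|_T)$,
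which rearranges to the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} on Convergence}\label{app:thm}

\begin{proof}
By A.1--A.2, $\|\bh_i\|_T\le G+\sigma$ and $\|\bh\|_T\le G+\sigma/\sqrt n$.
Since $\mem$ is the average of the $\mem_i$, Lemma~\ref{lem:memory} gives
$\|\mem\|_T\le R$ in both cases of the theorem.

Let $\bv^t=\bth^t-(\alpha/\beta)\mem^t$. Then $\bv^1=\bth^1$, and
\eqref{eq:filter} gives $\bv^{t+1}=\bv^t-\alpha\bh^t$. Both $\bv^t$ and
$\bth^t$ are determined before iteration $t$, so smoothness and A.2 yield
\[
\E f(\bv^{t+1})\le\E f(\bv^t)
-\alpha\,\E\langle\nabla f(\bv^t),\nabla f(\bth^t)\rangle
+\frac{\alpha^2L}{2}\Big(\E\|\nabla f(\bth^t)\|^2+\frac{\sigma^2}{n}\Big).
\]
Because $\nabla f$ is $L$-Lipschitz,
\[
\langle\nabla f(\bv^t),\nabla f(\bth^t)\rangle
\ge\|\nabla f(\bth^t)\|^2
-\frac{\alpha L}{\beta}\,\|\mem^t\|\,\|\nabla f(\bth^t)\|.
\]
Write $D=\|\nabla f(\bth)\|_T$, so that $D^2$ is the left side of
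\eqref{eq:general}. Combine the two displays, sum over $t=1,\dots,T$, and
divide by $\alpha T$. Using $f(\bv^{T+1})\ge f^\star$ and Cauchy--Schwarz, we
get
\[
D^2\le\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{2n}
+\alpha L\Big(\frac{\|\mem\|_T}{\beta}+\frac D2\Big)D.
\]
As $\|\mem\|_T\le R$ and $D\le G$, the last term is at most
$\alpha LKD\le D^2/4+\alpha^2L^2K^2$. This proves \eqref{eq:general}, and
substituting $\alpha=3\sqrt n/(\sigma\sqrt T)$ gives \eqref{eq:rate}.
\end{proof}

\end{document}
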